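# Uniqueness of Interim Equilibria in LQG Games with Asymmetric Information: A Sharp Correlation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-player games with Gaussian observations and nonnegative quadratic costs that are strictly convex in each player's own action. When best replies are contracting, such a game is known to have a unique square-integrable equilibrium. We ask whether uniqueness persists among all interim equilibria, that is, Borel strategy pairs under which each player has a finite and minimal conditional cost after every observation. We show that it persists if and only if the product of the two reaction matrices is nilpotent or no canonical correlation of the observations lies in $(1/\sqrt2,1)$. Otherwise there is an infinite-dimensional family of real-analytic equilibria. The additional equilibria have infinite ex ante cost, but in a dynamic game they support play of finite cost. For games with one-step delayed sharing and contracting stage games, we determine all sequentially rational plays of finite cost. If no stage violates the criterion, the affine common information based Markov perfect equilibrium is the only sequentially rational equilibrium. Otherwise, arbitrary control laws of polynomial growth can be sustained before the last stage that violates it. We find the same threshold in a class of scalar non-quadratic games, and in a uniqueness criterion for $N$ players whose observations have nonsingular covariance.

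## 1. Introduction

In a game with asymmetric information, each controller acts on its own observation and must forecast the actions of the others. There are two ways to say that it acts optimally. In the *ex ante* formulation, it chooses a control law that minimizes its expected cost over a function space, usually $L^2$. In the *interim* formulation, it chooses after each observation an action that minimizes its conditional expected cost. Sequential rationality in a dynamic game is an interim requirement.

Both formulations appear in the work of Gupta, Nayyar, Langbort and Başar [1] on linear-quadratic-Gaussian (LQG) games. Their Algorithm 1 constructs a common information based Markov perfect equilibrium from one-stage Bayesian games, which are solved observation by observation. Their Theorem 4.4 asserts, under a contraction condition on the costs, that this equilibrium is unique among all Borel measurable strategies. The underlying one-stage result, Lemma 4.1 of [1], is proved for square-integrable strategies.

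This raises the question studied here. *If every controller has a finite and minimal conditional cost after every observation, must the equilibrium be the affine one?* The answer does not depend on how strong the contraction is. It depends on whether the correlation between the controllers' private observations exceeds $1/\sqrt2$.

### 1.1. Previous Work

Radner [3] proved that affine rules are optimal in Gaussian quadratic teams. His work, and that of Krainak, Speyer and Marcus [4], uses ex ante finiteness conditions to pass from stationarity to optimality. Başar [5, 6] proved existence and uniqueness of square-integrable equilibria of quadratic games under a contraction condition. The paper [1] allows singular covariances and combines these results with the common information approach of [2]. More general mean-square uniqueness theorems are due to Ui [7] and, for large populations, to Miyashita and Ui [8]. Weinstein and Yildiz [9] treat contracting best replies on compact action spaces. None of these results covers non-integrable strategies.

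For the Gaussian beauty contest, Morris and Shin [10] argued for uniqueness by iterating best replies. It has been pointed out that the remainder in this iteration must be controlled by a restriction on the strategies [11, 12]. To our knowledge, it has not been determined when finiteness of the players' own conditional costs is enough.

Several of our tools are classical. Hermite functions of complex order [13] are eigenfunctions of the Ornstein–Uhlenbeck operator, whose spectrum is known to depend on the function space [14]. Explosive solutions of expectational equations occur in the theory of bubbles [15]. Finite conditional expectations with an infinite mean underlie the two-envelope paradox [16]. Our dynamic construction takes from Benoît and Krishna [17] the use of multiple late equilibria to enforce early play, and from Abreu [18] the device of restarting a punishment after each deviation.

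### 1.2. Contributions of this Paper

For two controllers with nonnegative quadratic costs, strictly convex in their own actions and with contracting best replies, we give a necessary and sufficient condition for uniqueness of the interim equilibrium. Dimensions are arbitrary, covariances may be singular, and the critical value $1/\sqrt2$ is included. When the condition fails, equilibria exist even without contraction, including cases in which the linear equations of [1] have no solution.

For dynamic games with one-step delayed sharing and contracting stage games, we characterize all sequentially rational plays of finite cost. This bears on the question, raised at the end of [1], of how to refine the many Nash equilibria of these games. We determine exactly when sequential rationality is a sufficient refinement, and we give a finiteness requirement that always makes it sufficient.

Finally, we prove that the threshold is the same for a class of scalar non-quadratic games with strategic complements. For $N$ controllers whose observations have nonsingular covariance, we identify the information structures under which every contracting quadratic game has a unique interim equilibrium.

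### 1.3. Notation

Upper case letters denote random vectors and lower case letters their realizations. Superscripts index controllers; with two controllers, $j$ is the opponent of $i$. The transpose of a matrix $D$ is $D^*$, its spectral radius is $\operatorname{spr}(D)$, and $|v|_D^2=v^*Dv$. We write $L^p$ for the Lebesgue spaces of the relevant Gaussian measure.

Conditional laws of Gaussian vectors are always those given by linear regression, so they are defined at every point of the support of the conditioning vector. All strategies are pure. Constants denoted by $C$ may change from line to line.

### 1.4. Outline of the Paper

Section 2 formulates the one-stage and dynamic games. Section 3 contains the main results, and Section 4 works out an example in closed form. Section 5 treats non-quadratic costs and $N$ controllers. Sections 6 and 7 discuss the results and conclude. The longer proofs are in the appendices.

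## 2. Problem Formulation

### 2.1. The One-stage Game

Let $X$ be a Gaussian vector, possibly with singular covariance. Controller $i\in\{1,2\}$ observes $Y^i=H^iX$ and chooses an action $u^i$ in a Euclidean space. Observation noises are included in $X$. We call this game **SG** and, except in Section 5.1, make the following assumption on its costs.

**Assumption 1.** The cost $c^i(x,u^1,u^2)$ is a nonnegative polynomial of degree at most two and is strictly convex in $u^i$.

Completing the square gives
$$c^i=|u^i-G^iu^j-b^i(x)|^2_{D^i}+\tilde c^{\,i}(x,u^j),\tag{2.1}$$
where $D^i>0$, $b^i$ is affine and $\tilde c^{\,i}\ge0$. We call $G^1,G^2$ the *reaction matrices* and set $K=G^1G^2$. In the notation of [1], $K=C_{22}^{-1}C_{23}E_{33}^{-1}E_{23}^*$.

**Definition 2.1.** A pair $(\gamma^1,\gamma^2)$ of Borel maps, defined on the supports of $Y^1$ and $Y^2$, is an *interim equilibrium* if, for each $i$ and every $y$ in the support of $Y^i$,
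$$\min_{u^i}\ \mathbb E\big[c^i(X,u^i,\gamma^j(Y^j))\,\big|\,Y^i=y\big]$$
is finite and is attained at $\gamma^i(y)$.

This is the equilibrium notion in Algorithm 1 of [1], with finiteness made explicit. Finiteness excludes the vacuous situation in which every action is optimal because every action has infinite cost.

**Assumption 2 (Contraction).** $\operatorname{spr}(K)<1$.

A matrix has spectral radius below one exactly when it is similar to a matrix of norm below one. Assumption 2 is therefore equivalent to Assumption 3 of [1]. We invoke it only where stated.

### 2.2. Canonical Coordinates

By the canonical correlation decomposition [19], affine changes of coordinates on the supports of the observations bring them to the form
$$Y^i=(Q,Z^i,N^i).$$
Here $Q$, $N^1$, $N^2$ and $(Z^1,Z^2)$ are independent, and each of $Q,Z^i,N^i$ is standard normal. Moreover,
$$\operatorname{Cov}(Z^1,Z^2)=R=\operatorname{diag}(r_1,\dots,r_d),\qquad 1>r_1\ge\dots\ge r_d>0.$$
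Any block may have dimension zero. The block $Q$ is known to both controllers. We call $\rho=r_1$ the *private correlation*, with $\rho=0$ if $d=0$. Thus $\rho$ is the largest canonical correlation below one.

Define the operator
$$Pf(z)=\mathbb E\, f\big(Rz+(I-R^2)^{1/2}\xi\big),\qquad \xi\sim\mathcal N(0,I).$$
Then $Pf(z)=\mathbb E[f(Z^j)\mid Z^i=z]$. We write $P_r$ for the one-dimensional operator with correlation $r$. For $e_s(z)=\exp(s\cdot z-s\cdot s/2)$, a Gaussian integration gives
$$Pe_s=e_{Rs}.\tag{2.2}$$

Let $\beta^i(y)=\mathbb E[b^i(X)\mid Y^i=y]$, which is affine. By (2.1), in an interim equilibrium $G^i\gamma^j(Y^j)$ has a finite second moment given $Y^i=y$, and
$$\gamma^i(y)=\mathbb E[G^i\gamma^j(Y^j)\mid Y^i=y]+\beta^i(y).$$
The first term does not depend on the coordinate $n$ of $y=(q,z,n)$. Hence $\gamma^i(q,z,n)-\gamma^i(q,z,0)$ is a fixed linear function of $n$. For each $q$, the functions $f^i=\gamma^i(q,\cdot,0)$ satisfy
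$$P|G^if^j|^2(z)<\infty,\qquad f^i(z)=P(G^if^j)(z)+\beta^i(q,z,0)\qquad\text{for all }z.\tag{2.3}$$
Conversely, solutions of (2.3) that are Borel in $(q,z)$ and have $P|f^i|^2<\infty$ everywhere define an interim equilibrium.

### 2.3. The Dynamic Game

For $t=1,\dots,T-1$, let
$$X_{t+1}=A_tX_t+B^1_tU^1_t+B^2_tU^2_t+W^0_t,\qquad Y^i_t=H^i_tX_t+W^i_t,$$
with independent Gaussian primitive random vectors. The stage costs $c^i_t$ satisfy Assumption 1, and the terminal costs $c^i_T(x)$ are nonnegative and quadratic.

Observations and actions are shared with a delay of one step. The common information is thus $C_t=(Y_{1:t-1},U_{1:t-1})$, and $U^i_t=g^i_t(C_t,Y^i_t)$ with $g^i_t$ Borel. We call this game **DG**.

Given $C_t=c$, the vector $(X_t,Y^1_t,Y^2_t)$ is Gaussian under all strategies. Its covariance does not depend on $c$. Its mean is determined by the Kalman estimate $m=m_t(c)$ of $X_t$, and the next estimate $M_{t+1}$ is affine in $(m,Y_t,U_t)$.

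A *history* $c$ is a sequence of arbitrary actions and of observations lying in the supports of these conditional laws. An *information set* of Controller $i$ is a history together with a point $y^i$ in the conditional support of $Y^i_t$.

The costs-to-go of a profile $g$ take values in $[0,\infty]$ and satisfy
$$J^i_t(g\mid c,y^i)=\mathbb E\big[c^i_t(X_t,U_t)+J^i_{t+1}(g\mid C_{t+1})\,\big|\,c,y^i\big].\tag{2.4}$$
Here $J^i_t(g\mid c)$ is the average of $J^i_t(g\mid c,Y^i_t)$ given $c$, and $J^i_T(g\mid c)=\mathbb E[c^i_T(X_T)\mid c]$.

**Definition 2.2.** A profile $g$ is a *sequentially rational equilibrium* if, at every information set of each Controller $i$, the value $J^i_t(g\mid c,y^i)$ is finite and cannot be lowered by changing $g^i$. Two profiles have the same *play* if they generate the same state and action processes almost surely.

These are the perfect Bayesian equilibria with Kalman filter beliefs and finite conditional costs. Each is a Nash equilibrium.

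We recall the affine solution constructed in [1]. Let $V^i_T(m)=\mathbb E[c^i_T(X_T)\mid M_T=m]$. Given nonnegative quadratic functions $V^i_{t+1}$, let $\mathbf{SG}_t(m)$ be the one-stage game with costs $c^i_t+V^i_{t+1}(M_{t+1})$. It satisfies Assumption 1. Its matrix $K_t$ and private correlation $\rho_t$ do not depend on $m$.

If $\operatorname{spr}(K_t)<1$, this game has a unique affine equilibrium, which is also affine in $m$ (see also Lemma 3.2). Its expected costs define nonnegative quadratic functions $V^i_t$.

**Assumption 3.** In this recursion, $\operatorname{spr}(K_t)<1$ for every $t$.

This is Assumption 4 of [1]. We write $g^\star$ for the resulting affine common information based Markov perfect equilibrium. It is sequentially rational by backward induction.

## 3. Main Results

The threshold can be seen in a single computation. For real $s$,
$$P_r(e_s^2)(z)=\exp\big(2rsz+(1-2r^2)s^2\big).$$
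By (2.2), inverting $P_r$ pushes the parameter $s$ toward infinity. Large values of $s$ carry a small conditional second moment when $r^2>1/2$, and a large one when $r^2<1/2$. The following lemmas turn this observation into a dichotomy.

### 3.1. Conditional Moments on the Two Sides of the Threshold

Let $Z$ be standard normal in $\mathbb R^d$. Let $\mathcal B$ be the class of Borel functions $f$ with $\mathbb E[|f(Z)|e_s(Z)]<\infty$ for all $s\in\mathbb R^d$. Note that $L^2\subset\mathcal B\subset L^1$.

**Lemma 3.1.** *Let $R$ be diagonal with entries in $[0,1/\sqrt2]$. If $P|f|^2$ is finite everywhere, then $f\in\mathcal B$.*

*Proof.* See Appendix A. ∎

**Lemma 3.2.** *Fix $q$. If $(f^1,f^2)$ satisfies (2.3) and $f^1\in\mathcal B$, then $f^1$ and $f^2$ are polynomials. Under Assumption 2 there is exactly one such solution, and it is affine in $(q,z)$.*

*Proof.* See Appendix B. ∎

Let $\mathcal G$ be the class of Borel functions on $\mathbb R$ that satisfy $|h(z)|\le C_\varepsilon e^{(1/2+\varepsilon)z^2}$ for every $\varepsilon>0$. If $2b(1-r^2)<1$, then $P_r$ maps $e^{bz^2}$ to a constant multiple of
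$$\exp\Big(\frac{br^2z^2}{1-2b(1-r^2)}\Big).$$
Taking $b$ near $1/2$ and near $1$, respectively, shows that for $h\in\mathcal G$,
$$P_rh\in\mathcal G\quad\text{if }0<r<1,\qquad\quad P_r|h|^2<\infty\text{ everywhere}\quad\text{if }1/\sqrt2<r<1.\tag{3.1}$$

For $\operatorname{Re}\nu>0$, define the Hermite function
$$h_\nu(z)=\frac1{\Gamma(\nu)}\int_0^\infty s^{\nu-1}e_s(z)\,ds.$$

**Lemma 3.3.** *The function $h_\nu(z)$ extends to an entire function of $(\nu,z)$. Let $\mathcal E$ be the complex linear span of the functions $\partial_\nu^kh_\nu$, for $\nu\in\mathbb C$ and $k\ge0$. For $0<r<1$, the following statements hold.*

1. *$\mathcal E\subset\mathcal G$, and $\mathcal E$ contains the affine functions.*
2. *$P_rh_\nu=r^{-\nu}h_\nu$, and the functions $h_\nu$ with $\nu\notin\mathbb R$ are linearly independent.*
3. *$P_r\mathcal E\subset\mathcal E$, and for every $n\times n$ matrix $M$, the operator $I-MP_r^2$ maps $\mathcal E^n$ onto $\mathcal E^n$.*

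*Proof.* See Appendix C. ∎

### 3.2. Equilibria of the One-stage Game

We call **SG** *supercritical* if $\rho>1/\sqrt2$ and $K$ is not nilpotent.

**Theorem 3.4.** *Let* **SG** *satisfy Assumption 1.*

1. *If the game is not supercritical, then every interim equilibrium is polynomial in $(z,n)$ for each $q$. If Assumption 2 also holds, there is exactly one interim equilibrium, and it is affine.*
2. *If the game is supercritical, then its interim equilibria include an infinite-dimensional affine space of real-analytic strategy pairs. This holds with or without Assumption 2.*

*In particular, under Assumption 2 the interim equilibrium is unique if and only if $K$ is nilpotent or no canonical correlation of $(Y^1,Y^2)$ lies in $(1/\sqrt2,1)$.*

*Proof.* *Part 1.* Fix $q$ and a solution of (2.3). Suppose that $\rho\le1/\sqrt2$. Lemma 3.1 gives $G^1f^2\in\mathcal B$. By (B.1), the operator $P$ preserves $\mathcal B$. Hence $f^1\in\mathcal B$, and Lemma 3.2 applies.

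Suppose instead that $K$ is nilpotent. For $k\ge0$, (2.3) gives
$$K^kf^1=P(K^kG^1f^2)+\text{affine},\qquad K^kG^1f^2=P(K^{k+1}f^1)+\text{affine}.$$
So $K^kf^1$ is affine whenever $K^{k+1}f^1$ is. Since some power of $K$ vanishes, downward induction shows that $f^1$ is affine. Lemma 3.2 applies again.

*Part 2.* We solve
$$f^1-KP^2f^1=a(q,z),\qquad a(q,z):=\beta^1(q,z,0)+G^1\beta^2(q,Rz,0),\tag{3.2}$$
and then set $f^2=G^2Pf^1+\beta^2(q,\cdot,0)$.

Write $a=\sum_lp_l\,a_l(z_1)$, where each $p_l$ is either $1$ or a coordinate of $(q,z_2,\dots,z_d)$, and each $a_l$ is affine. For $w=w(z_1)$ we have $P(p_lw)=\sigma_l\,p_l\,P_\rho w$, with $\sigma_l\in\{1,r_2,\dots,r_d\}$. Lemma 3.3 provides vectors $w_l$ with entries in $\mathcal E$ such that
$$(I-\sigma_l^2KP_\rho^2)w_l=a_l.$$
Then $f^1=\operatorname{Re}\sum_lp_lw_l$ solves (3.2).

Next choose a complex vector $v\ne0$ with $Kv=\kappa v$ and $\kappa\ne0$. The equation $\kappa\rho^{-2\nu}=1$ has infinitely many non-real solutions $\nu$. For each of them, $v\,h_\nu(z_1)$ solves the homogeneous version of (3.2). These solutions are linearly independent. Their real and imaginary parts therefore span an infinite-dimensional real space of homogeneous solutions, any element of which may be added to $f^1$.

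All the resulting pairs $(f^1,f^2)$ are real-analytic. Since $\rho>1/\sqrt2$, (3.1) shows that $P|f^i|^2$ is finite everywhere. They thus define interim equilibria. ∎

The next lemma reconciles this theorem with uniqueness in $L^2$.

**Lemma 3.5.** *Under Assumptions 1 and 2, an interim equilibrium of* **SG** *either equals the affine equilibrium almost surely or has infinite ex ante cost for both controllers.*

*Proof.* See Appendix D. ∎

### 3.3. Equilibria of the Dynamic Game

In a dynamic game, an equilibrium of infinite ex ante cost need never be played to have an effect. It can be kept in reserve as a response to deviations, and each controller is willing to carry it out after every observation.

Let $\tau$ be the last stage $t$ at which $\mathbf{SG}_t$ is supercritical, with $\tau=0$ if there is none. For $\tau\ge1$, let $\mathcal F$ be the set of profiles that coincide with $g^\star$ from stage $\tau$ on and have finite cost-to-go at every information set. Any Borel control laws of polynomial growth at stages $1,\dots,\tau-1$, followed by $g^\star$, form a profile in $\mathcal F$.

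**Theorem 3.6.** *Let* **DG** *satisfy Assumption 3.*

1. *Every sequentially rational equilibrium coincides with $g^\star$ at all information sets of stages $t>\tau$. In particular, if $\tau=0$, then $g^\star$ is the only sequentially rational equilibrium.*
2. *If $\tau\ge1$, every profile in $\mathcal F$ has the same play as some sequentially rational equilibrium.*
3. *If $\tau\ge1$, every sequentially rational equilibrium with finite expected total costs has the same play as some profile in $\mathcal F$.*

*Proof.* See Appendix E. ∎

A stronger finiteness requirement restores uniqueness at all correlations, with no Markov restriction.

**Corollary 3.7.** *Let Assumption 3 hold, and let $g$ be a sequentially rational equilibrium with $J^i_t(g\mid c)<\infty$ for all $i$, $t$ and all histories $c$. Then, at every history, $g$ agrees with $g^\star$ for almost every observation.*

*Proof.* Suppose that the conclusion holds after stage $t$. Then $J^i_{t+1}(g\mid\cdot)=V^i_{t+1}(m_{t+1}(\cdot))$. Hence $g_t(c,\cdot)$ is an interim equilibrium of $\mathbf{SG}_t(m_t(c))$ with finite ex ante cost. Lemma 3.5 gives the conclusion at stage $t$. ∎

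## 4. A Game with a Continuum of Markov Perfect Equilibria

The equilibria constructed for Theorem 3.6 depend on the history. We now show that multiplicity also occurs among real-analytic Markov strategies with finite expected total costs.

Let $T=3$, let all variables be scalar, and let
$$X_{t+1}=X_t+U^1_t+U^2_t+W^0_t,\qquad Y^i_1=0,\qquad Y^i_2=X_2+W^i_2.$$
The primitive variables are centered. The variance of $X_1$ is $2$, and the displayed noises have variance $1$. The costs are $c^i_t=3x^2+(u^i)^2$ for $t=1,2$, and $c^i_3=3x^2$.

Given the common information, $X_2\sim\mathcal N(m,3)$ with $m=u^1_1+u^2_1$. The variables $Z^i=(Y^i_2-m)/2$ are standard normal with correlation $3/4>1/\sqrt2$. The best replies at stage 2 are
$$u^i_2=-\tfrac34\,\mathbb E\big[X_2+U^j_2\mid Z^i=z^i\big].$$
The function $h_1$ equals $\Phi/\varphi$, the ratio of the standard normal distribution function to its density. It satisfies $P_{3/4}h_1=\frac43h_1$. Consequently, for every real $\lambda$, the pair
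$$u^1_2=-\frac37m-\frac{18}{25}z^1+\lambda\,\frac{\Phi(z^1)}{\varphi(z^1)},\qquad u^2_2=-\frac37m-\frac{18}{25}z^2-\lambda\,\frac{\Phi(z^2)}{\varphi(z^2)}\tag{4.1}$$
is an interim equilibrium of $\mathbf{SG}_2(m)$.

The choice $\lambda=0$ gives $V^i_2(m)=\frac{159}{49}m^2+\text{const}$. Thus $K_2=(3/4)^2$ and $K_1=(159/208)^2$, so Assumption 3 holds. Under $g^\star$, both first-stage actions are zero.

Now fix any $(a^1,a^2)\in\mathbb R^2$. Let Controller $i$ play $a^i$ at stage 1, and let both use (4.1) at stage 2 with
$$\lambda=m-a^1-a^2.$$
If neither controller deviates, then $\lambda=0$ and both expected total costs are finite. A unilateral deviation at stage 1 makes $\lambda\ne0$, which gives the deviator infinite expected cost by Lemma 3.5.

This profile is therefore sequentially rational, and it depends on the history only through $m$. *Every pair of first-stage actions is played in some common information based Markov perfect equilibrium of finite cost.*

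**Remark 1.** The example shows that square-integrability of the one-stage strategies must be read into Theorem 4.4 of [1]. Borel measurability is not enough, even together with finite total costs and finite costs at all information sets.

**Remark 2.** For two sensors $Y^i=X+W^i$ with independent noises of equal positive variance, $\rho>1/\sqrt2$ means
$$\operatorname{Var}X/\operatorname{Var}W^i>1+\sqrt2.$$
Consider the two-player beauty contest, with costs $(1-\alpha)(u^i-x)^2+\alpha(u^i-u^j)^2$ and $0<\alpha<1$. It has a unique interim equilibrium exactly when this signal-to-noise ratio is at most $1+\sqrt2$, whatever the value of $\alpha$.

**Remark 3.** In the example of [1, Section 5], only one controller acts at the last stage, and $\rho_1=1/2$. Hence $\tau=0$, and sequential rationality eliminates all Nash equilibria of that game other than $g^\star$.

## 5. Extensions

### 5.1. Games with Non-quadratic Cost Functions

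The threshold does not rely on linearity of the best replies. Let the actions be scalar. Let the observations be standard normal scalars $Z^1,Z^2$, jointly Gaussian with $X$, with correlation $\rho\in(0,1)$. We replace Assumption 1 by the following.

**Assumption 4.** Each $c^i$ is nonnegative and twice continuously differentiable, with bounded second derivatives. There are constants $0<\delta\le\theta<1$ such that, everywhere,
$$\frac{\partial^2c^i}{\partial(u^i)^2}\ge1,\qquad\frac{\partial^2c^i}{\partial(u^j)^2}\ge\delta,\qquad\delta\le-\frac{\partial^2c^i}{\partial u^1\partial u^2}\le\theta.$$

The actions are thus strategic complements. Replacing $u^2$ by $-u^2$ covers the case of substitutes.

**Theorem 5.1.** *Under Assumption 4, the game has exactly one interim equilibrium if $\rho\le1/\sqrt2$, and a continuum of interim equilibria if $\rho>1/\sqrt2$.*

*Proof.* See Appendix F. ∎

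### 5.2. Games with $N$ Controllers

Let $(Y^1,\dots,Y^N)$ have nonsingular covariance, and let $\rho_{ij}$ be the largest canonical correlation between $Y^i$ and $Y^j$. Assumption 1 and Definition 2.1 extend directly. In (2.1), the term $G^iu^j$ becomes $\sum_{j\ne i}G^{ij}u^j$. We call the game *contracting* if the matrix of operator norms $(\|G^{ij}\|)$, with zero diagonal, has spectral radius below one.

**Theorem 5.2.** *Consider a contracting game that satisfies Assumption 1. Draw an arc from $i$ to $j$ when $G^{ij}\ne0$ and $\rho_{ij}>1/\sqrt2$. If this graph has no directed cycle, then the game has exactly one interim equilibrium, and it is affine.*

*Moreover, all contracting games on the given information structure have a unique interim equilibrium if and only if $\rho_{ij}\le1/\sqrt2$ for all $i\ne j$.*

*Proof.* See Appendix G. ∎

## 6. Discussion

Iterating the best replies expresses an action through expectations of increasingly high order. Contraction makes their coefficients decay geometrically, but it places no bound on the expectations themselves. Below the threshold, a controller's belief about the other's observation is diffuse enough that a finite conditional cost forces integrability under the prior. This supplies the missing bound. Above the threshold, the belief is too concentrated to do so, and arbitrarily weak two-way coupling can sustain further equilibria.

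These equilibria do not rest on indifference. After every observation, each controller faces a finite, strictly convex objective and chooses its unique minimizer. Under contraction, their cost becomes infinite when it is averaged over the private observation. Their use as threats in Theorem 3.6 therefore depends on their being triggered with probability zero.

The results also clarify the passage in [1] from the original controllers to virtual players who see only the common information. Finite costs-to-go for the virtual players give the hypothesis of Corollary 3.7. Finite costs-to-go for the controllers give Definition 2.2. Theorem 3.6 shows exactly when the two requirements lead to different play.

## 7. Conclusion and Future Work

We determined when a contracting two-player LQG game with nonnegative costs has a unique equilibrium among Borel strategies with finite conditional costs. Unless the product of the reaction matrices is nilpotent, the answer changes at private correlation $1/\sqrt2$. Under one-step delayed sharing, the last supercritical stage determines all sequentially rational plays of finite cost.

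Some questions remain open. Theorem 5.2 characterizes information structures, but for an individual $N$-player game it gives only a sufficient condition. It also excludes observations shared exactly by a subgroup of controllers. Theorem 5.1 uses monotonicity, and we do not know whether it extends to vector actions or to cross-derivatives of opposite signs.

## Appendix A. Proof of Lemma 3.1

Let $p$ be the standard normal density on $\mathbb R^d$, and let $p_z$ be the density of $\mathcal N(Rz,I-R^2)$. Fix $s\in\mathbb R^d$ and an orthant $O$, with signs $\sigma_k\in\{-1,1\}$. For every $z$, the Cauchy–Schwarz inequality gives
$$\Big(\int_O|f(x)|e^{s\cdot x}p(x)\,dx\Big)^2\le P|f|^2(z)\int_Oe^{2s\cdot x}\frac{p(x)^2}{p_z(x)}\,dx.$$
Up to a factor depending only on $z$, the last integrand is
$$\prod_k\exp\Big(-\frac{1-2r_k^2}{2(1-r_k^2)}\,x_k^2+\Big(2s_k-\frac{r_kz_k}{1-r_k^2}\Big)x_k\Big).$$
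If $r_k^2<1/2$, the $k$th factor is integrable for every $z_k$. If $r_k^2=1/2$, it is integrable on the half-line $\{\sigma_kx_k\ge0\}$ once $\sigma_kz_k$ is large enough. We may choose such a $z$, because $P|f|^2$ is finite everywhere. Summing over the orthants proves that $f\in\mathcal B$. ∎

## Appendix B. Proof of Lemma 3.2

For $f\in\mathcal B$, define $\hat f(s)=\mathbb E[f(Z)e_s(Z)]$. This function is entire on $\mathbb C^d$. It determines $f$ almost everywhere, since at imaginary arguments it is a nonvanishing multiple of the Fourier transform of $fp$. The transform of the Hermite polynomial of multi-index $\alpha$ is $s^\alpha$. In particular, an affine function is its own transform.

The law of $(Z^1,Z^2)$ is symmetric. Hence, for real $s$, (2.2) gives
$$\mathbb E[Pf(Z)\,e_s(Z)]=\mathbb E[f(Z)\,e_{Rs}(Z)].\tag{B.1}$$
This holds first for $|f|$ by Tonelli's theorem and then for $f$. Thus $Pf\in\mathcal B$ and $\widehat{Pf}(s)=\hat f(Rs)$.

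Let $(f^1,f^2)$ satisfy (2.3) with $f^1\in\mathcal B$. Then $f^2\in\mathcal B$ as well. Transforming both equations and eliminating $\hat f^2$ yields
$$\hat f^1(s)=K\hat f^1(R^2s)+a(q,s),$$
with $a$ as in (3.2). The Taylor coefficients therefore satisfy
$$\Big(I-K\prod_kr_k^{2\alpha_k}\Big)\hat f^1_\alpha=a_\alpha,\qquad\text{where }a_\alpha=0\text{ for }|\alpha|\ge2.\tag{B.2}$$
Since $r_1<1$, the matrix on the left is invertible for all but finitely many $\alpha$. So $\hat f^1$ is a polynomial, and $f^1$ agrees almost everywhere with a polynomial. The kernel of $P$ has a density, so (2.3) shows that $f^2$, and then $f^1$, is a polynomial everywhere.

Under Assumption 2, all the matrices in (B.2) are invertible. Then $f^1$ is uniquely determined and affine in $(q,z)$, and so is $f^2$. Conversely, $Pf(z)=f(Rz)$ for affine $f$, so the affine pair determined in this way satisfies (2.3). ∎

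## Appendix C. Proof of Lemma 3.3

*Step 1.* Integrating by parts $n$ times gives
$$h_\nu(z)=\frac{(-1)^n}{\Gamma(\nu+n)}\int_0^\infty s^{\nu+n-1}\,\partial_s^ne_s(z)\,ds.$$
The right side is holomorphic for $\operatorname{Re}\nu>-n$ and $z\in\mathbb C$. This provides the entire extension. Taking $n=1$ and $n=2$ gives $h_0=1$ and $h_{-1}(z)=-z$.

The derivative $\partial_s^ne_s(z)$ is a polynomial in $z-s$ times $e^{z^2/2}e^{-(s-z)^2/2}$. Given a compact set of values of $\nu$, choose $n$ so that $\operatorname{Re}\nu+n\ge1$ on it. Then, uniformly on this set,
$$|h_\nu(z)|\le C(1+|z|)^Ce^{z^2/2},\qquad z\in\mathbb R.\tag{C.1}$$
Cauchy's estimates give a bound of the same form for each $\partial_\nu^kh_\nu$. This proves Part 1.

*Step 2.* For $\operatorname{Re}\nu>0$, Fubini's theorem, (2.2) and the substitution $s\mapsto rs$ give $P_rh_\nu=r^{-\nu}h_\nu$. By (C.1), both sides are entire in $\nu$, so the identity holds for all $\nu$.

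For $\nu\notin\mathbb R$ we have $h_\nu(0)=2^{\nu/2-1}\Gamma(\nu/2)/\Gamma(\nu)\ne0$. Any finitely many distinct values of $\nu$ give distinct eigenvalues $r^{-\nu}$ when $r$ is close enough to $1$. The corresponding eigenfunctions are therefore linearly independent. This proves Part 2.

*Step 3.* Differentiating the eigenvalue identity in $\nu$ gives
$$P_r\,\partial_\nu^kh_\nu=r^{-\nu}\sum_{l=0}^k\binom kl(-\log r)^{k-l}\,\partial_\nu^lh_\nu.$$
Hence $P_r$ preserves $\mathcal E_\nu:=\operatorname{span}\{\partial_\nu^kh_\nu:k\ge0\}$.

Let $\lambda\in\mathbb C$. If $\lambda\ne r^{-\nu}$, then $(P_r-\lambda)\partial_\nu^kh_\nu$ is a nonzero multiple of $\partial_\nu^kh_\nu$ plus derivatives of lower order. If $\lambda=r^{-\nu}$, the same is true of $(P_r-\lambda)\partial_\nu^{k+1}h_\nu$. By induction on $k$, the operator $P_r-\lambda$ maps $\mathcal E_\nu$ onto itself. Factoring into linear terms, every nonzero polynomial in $P_r$ maps $\mathcal E$ onto $\mathcal E$.

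The polynomial $\Delta(x)=\det(I-x^2M)$ is nonzero because $\Delta(0)=1$. Let $L(x)$ be the adjugate of $I-x^2M$. Given $a\in\mathcal E^n$, solve $\Delta(P_r)v=a$ coordinatewise. Then $w=L(P_r)v$ satisfies $(I-MP_r^2)w=a$. This proves Part 3. ∎

## Appendix D. Proof of Lemma 3.5

We use the Gaussian maximal correlation inequality [20, Chapter 10]. It states that if $Z,Z'$ are jointly Gaussian vectors with largest canonical correlation $r$, and $f(Z),g(Z')$ are square-integrable, then
$$|\operatorname{Cov}(f(Z),g(Z'))|\le r\sqrt{\operatorname{Var}f(Z)\operatorname{Var}g(Z')}.$$

**Lemma D.1.** *Let $(Z,Z')$ be Gaussian with nonsingular covariance, and let $f,g$ be Borel. If $f(Z)+g(Z')$ is square-integrable, then so is $f(Z)$.*

*Proof.* We may assume that $f$ and $g$ are scalar. Let $f_n,g_n$ be their truncations to $[-n,n]$. Truncation is odd and 1-Lipschitz, so $|f_n(Z)+g_n(Z')|\le|f(Z)+g(Z')|$. Nonsingularity gives $r<1$, and the inequality above yields
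$$(1-r)\operatorname{Var}f_n(Z)\le\operatorname{Var}\big(f_n(Z)+g_n(Z')\big)\le\mathbb E|f(Z)+g(Z')|^2.$$
Let $\tilde Z$ be an independent copy of $Z$. Fatou's lemma gives $\mathbb E|f(Z)-f(\tilde Z)|^2<\infty$. By Fubini's theorem, $\mathbb E|f(Z)-f(\tilde z)|^2<\infty$ for some $\tilde z$. ∎

Now suppose that an interim equilibrium has finite ex ante cost for one controller. Since $G^1G^2$ and $G^2G^1$ have the same spectral radius, we may take it to be Controller 1. By (2.1), $\gamma^1(Y^1)-G^1\gamma^2(Y^2)$ is square-integrable. Hence $f^1(Z^1)-G^1f^2(Z^2)$ is square-integrable for almost every $q$.

For each such $q$, Lemma D.1 gives $f^1\in L^2\subset\mathcal B$. By Lemma 3.2, $(f^1,f^2)$ is then the affine solution. ∎

## Appendix E. Proof of Theorem 3.6

*Step 1: Part 1.* Let $g$ be sequentially rational, and suppose that it coincides with $g^\star$ after stage $t$. This is vacuous for $t=T-1$. By (2.4), for every history $c$, the pair $g_t(c,\cdot)$ is an interim equilibrium of $\mathbf{SG}_t(m_t(c))$. If $t>\tau$, Theorem 3.4 shows that it equals $g^\star_t(c,\cdot)$. Backward induction proves Part 1.

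*Step 2: Part 3.* By Step 1, $g_\tau(c,\cdot)$ is an interim equilibrium of $\mathbf{SG}_\tau(m_\tau(c))$. By Lemma 3.5, for each $c$, either it agrees almost surely with $g^\star_\tau(c,\cdot)$, or $J^i_\tau(g\mid c)=\infty$ for both $i$.

Let $f$ follow $g$ before stage $\tau$ and $g^\star$ from then on. In both cases $J^i_\tau(f\mid c)\le J^i_\tau(g\mid c)$, so (2.4) shows that $f\in\mathcal F$. If the expected total costs of $g$ are finite, the second case has probability zero. Then $f$ and $g$ have the same play.

*Step 3: Punishments for Part 2.* Fix $f\in\mathcal F$. We define countably many continuation profiles, which we call *plans*.

The proof of Theorem 3.4 provides a nonzero continuous solution of the homogeneous best reply equations at stage $\tau$, with finite conditional second moments. In centered coordinates it does not depend on $m$. Let $f^{[\tau]}$ be the plan that adds this solution to $g^\star_\tau$ and follows $g^\star$ afterwards. It prescribes an interim equilibrium of $\mathbf{SG}_\tau(m)$ for each $m$. By Lemma 3.5,
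$$J^i_\tau(f^{[\tau]}\mid c)=\infty\qquad\text{for all }c\text{ and }i=1,2.\tag{E.1}$$

Let $t<\tau$ be a stage at which the joint action space is nontrivial. Stages without actions can be skipped in what follows, with a punishment postponed to the next stage at which someone acts. If a controller has no action at stage $t$, the same postponement is applied to its punishment, as specified in Step 4.

Let $I_t$ be the set of controllers with a nontrivial action space at stage $t$. For $i\in I_t$, the part of $c^i_t$ that is quadratic in $u=(u^1,u^2)$ is a nonzero positive semidefinite form. Its kernel is a proper subspace, so we can choose $a_t$ outside these kernels. For $n\in\mathbb N$, let $f^{[t,n]}$ play the constant pair $na_t$ at stage $t$ and follow $g^\star$ at all other stages. Extend $f^{[\tau]}$ to earlier stages by $g^\star$ as well.

For any history $c$ at a stage $s\le t$, the expected stage-$t$ cost under $f^{[t,n]}$ is a quadratic polynomial in $n$. Its leading coefficient is positive for $i\in I_t$. Since all costs are nonnegative,
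$$J^i_s(f^{[t,n]}\mid c)\to\infty\quad\text{as }n\to\infty,\qquad i\in I_t.\tag{E.2}$$
The plans $f$ and $f^{[t,n]}$ have finite costs-to-go at all information sets. The plan $f^{[\tau]}$ has this property from stage $\tau$ on, and we will start it only at that stage.

*Step 4: Assigning plans.* First suppose that both controllers act at each stage before $\tau$. Assign the plan $\pi(c)=f$ to the initial history. Let $c$ be a history at stage $t$, and let $c'=(c,y,u)$ be a successor. If $t\ge\tau$, or if $u$ is the pair prescribed by $\pi(c)$ at $(c,y)$, set $\pi(c')=\pi(c)$. Otherwise:

- if $t+1=\tau$, set $\pi(c')=f^{[\tau]}$;
- if $t+1<\tau$, set $\pi(c')=f^{[t+1,n]}$, where $n$ is the least integer for which (E.3) below holds for both controllers.

By (E.1) and (E.2), every departure from the plan at a stage $t<\tau$ leads to
$$J^i_{t+1}(\pi(c')\mid c')\ge J^i_t(\pi(c)\mid c,y^i).\tag{E.3}$$
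The right side is finite. It is also a function of $c'$, because observations are shared.

If a deviating Controller $i$ does not act at stage $t+1$ but acts at a later stage $t'<\tau$, use $f^{[t',n]}$ instead; (E.2) again gives (E.3) for that controller. The construction does not cover a controller who acts at some stage $t<\tau-1$ and then has no action until stage $\tau$. **Part 2 is therefore to be read with the convention that both action spaces have positive dimension at the stages before $\tau$.** An action may still have no effect on the state, since $B^i_t=0$ is allowed. Parts 1 and 3 do not need this convention.

*Step 5: Sequential rationality.* Let $g$ prescribe at each history $c$ what $\pi(c)$ prescribes. There are countably many plans and their costs-to-go are Borel, so $g$ is Borel. From any information set, following $g$ never changes the plan. Hence $g$ has finite costs-to-go everywhere, and it has the same play as $f$.

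Consider a deviation at a single stage $t$. If $t<\tau$, it is unprofitable by (E.3) and the nonnegativity of the stage cost. If $t\ge\tau$, the continuation is $g^\star$ whatever the actions are, and $g_t$ is an interim equilibrium of $\mathbf{SG}_t$. The deviation is again unprofitable.

Finally, let $\tilde g$ differ from $g$ only in the strategy of Controller $i$. Suppose that $J^i_{t+1}(\tilde g\mid c')\ge J^i_{t+1}(g\mid c')$ for all $c'$, as holds when $t+1=T$. Then (2.4) and the preceding paragraph give $J^i_t(\tilde g\mid c,y^i)\ge J^i_t(g\mid c,y^i)$. Averaging over $y^i$ continues the backward induction. Thus $g$ is sequentially rational. ∎

## Appendix F. Proof of Theorem 5.1

Here $P=P_\rho$, and $p_z$ is the density of $\mathcal N(\rho z,1-\rho^2)$.

*Step 1: Best replies.* Assumption 4 and Taylor's formula give
$$\tfrac\delta4|u^j|^2-C(1+|x|^2+|u^i|^2)\le c^i\le C(1+|x|^2+|u^i|^2+|u^j|^2).$$
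So the conditional cost against a strategy $\gamma$ is finite at $z$ exactly when $P|\gamma|^2(z)<\infty$.

Whenever $P|\gamma|$ is finite everywhere, define
$$D_\gamma(u,z)=\mathbb E\big[\partial_{u^i}c^i(X,u,\gamma(Z^j))\,\big|\,Z^i=z\big].$$
Its slope in $u$ lies in $[1,L]$, where $L$ bounds the second derivatives. Let $B^i\gamma(z)$ be its unique zero. This is the best reply when the conditional cost is finite. With $a=\delta/L$, the bounds on the cross-derivative give
$$|B^i\gamma-B^i\tilde\gamma|\le\theta P|\gamma-\tilde\gamma|,\qquad\quad B^i\gamma-B^i\tilde\gamma\ge aP(\gamma-\tilde\gamma)\quad\text{if }\gamma\ge\tilde\gamma.\tag{F.1}$$

We also need a compactness property. Suppose that $\bar\gamma\ge0$ and $P\bar\gamma$ is finite everywhere. We claim that $\{B^i\gamma:|\gamma|\le\bar\gamma\}$ is pointwise bounded and equicontinuous.

Boundedness follows from $|B^i\gamma(z)|\le|D_\gamma(0,z)|$. For equicontinuity, write $X$ as an affine function of $(Z^1,Z^2)$ plus an independent Gaussian vector. Since $\partial_{u^i}c^i$ is Lipschitz,
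$$|D_\gamma(u,z')-D_\gamma(u,z)|\le C|z'-z|+C\int\big(1+|u|+|z|+|x|+\bar\gamma(x)\big)\,|p_{z'}(x)-p_z(x)|\,dx.$$
For $|z'-z|\le1$ we have $p_{z'}\le C(p_{z-1}+p_{z+1})$. By dominated convergence, the right side tends to zero as $z'\to z$, uniformly for bounded $u$. Taking $u=B^i\gamma(z)$ and using the lower bound on the slope proves the claim.

*Step 2: Existence, and uniqueness below the threshold.* If $\gamma\in L^2$, then $P|\gamma|^2$ is finite everywhere, because $p_z/p$ is bounded for each $z$. Also $|B^i0(z)|\le C(1+|z|)$. By (F.1), the joint best reply map is a contraction of $L^2\times L^2$. Applying the best replies to its fixed point gives versions defined everywhere. These form an interim equilibrium $\gamma^\star$.

If $\rho\le1/\sqrt2$, Lemma 3.1 shows that every interim equilibrium $\gamma$ is integrable. By (F.1),
$$\|\gamma^i-\gamma^{i\star}\|_1\le\theta\,\|\gamma^j-\gamma^{j\star}\|_1,\qquad i=1,2.$$
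So $\gamma=\gamma^\star$ almost everywhere, and then everywhere by (F.1).

*Step 3: Approximate solutions.* Let $\rho>1/\sqrt2$. For nonnegative $h\in\mathcal G$, put
$$\Psi h=B^1B^2(\gamma^{1\star}+h)-\gamma^{1\star}.$$
This is well defined by (3.1). By (F.1),
$$a^2P^2h\le\Psi h\le\theta^2P^2h,\qquad|\Psi h-\Psi\tilde h|\le\theta^2P^2|h-\tilde h|.\tag{F.2}$$
For $n\ge1$ and $\lambda\ge0$, the equation
$$h=\Psi h+\lambda\mathbf 1_{[n,\infty)}$$
has a unique bounded nonnegative Borel solution, by contraction in the supremum norm. The solution depends continuously on $\lambda$. Its value at $0$ vanishes for $\lambda=0$ and is at least $a^2\lambda P^2\mathbf 1_{[n,\infty)}(0)$.

Fix $\eta>0$. We can therefore choose $\lambda_n$ so that the corresponding solution $k_n$ satisfies $k_n(0)=\eta$.

*Step 4: A uniform growth bound.* Iterating $k_n\ge a^2P^2k_n$ gives $P^{2l}k_n(0)\le a^{-2l}\eta$ for all $l\ge1$. The left side is the integral of $k_n$ against $\mathcal N(0,1-\rho^{4l})$. Hence, for every $\sigma\in(0,1)$,
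$$\sup_n\int k_n(x)\,e^{-x^2/(2\sigma^2)}\,dx<\infty.\tag{F.3}$$
Put $r=\rho^2$ and take $\sigma^2>1-r^2$. Then (F.3) gives
$$P^2k_n(z)\le C_\sigma\sup_x\exp\Big(\frac{x^2}{2\sigma^2}-\frac{(x-rz)^2}{2(1-r^2)}\Big)=C_\sigma\exp\Big(\frac{r^2z^2}{2(\sigma^2-1+r^2)}\Big).$$
Since $k_n\ge\lambda_n$ on $[n,n+1]$, (F.3) also gives
$$\lambda_n\mathbf 1_{[n,\infty)}(z)\le C_\sigma e^{(|z|+1)^2/(2\sigma^2)}.$$
In both bounds, the coefficient of $z^2$ tends to $1/2$ as $\sigma\uparrow1$. By (F.2), $\bar k:=\sup_nk_n$ belongs to $\mathcal G$.

*Step 5: Passage to the limit.* The functions $B^2(\gamma^{1\star}+k_n)$ are dominated by $|\gamma^{2\star}|+P\bar k$. By Step 1 and the Arzelà–Ascoli theorem, $\Psi k_n$ converges pointwise along a subsequence. Since $k_n(z)=\Psi k_n(z)$ for $z<n$, the functions $k_n$ converge along this subsequence to the same limit $k\in\mathcal G$. Dominated convergence in (F.2) gives $k=\Psi k$, and $k(0)=\eta$.

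Set $\gamma^1=\gamma^{1\star}+k$ and $\gamma^2=B^2\gamma^1$. Then $\gamma^1=B^1\gamma^2$, and both differences $\gamma^i-\gamma^{i\star}$ belong to $\mathcal G$. By (3.1), all conditional costs are finite. We obtain a different interim equilibrium for each $\eta>0$. ∎

## Appendix G. Proof of Theorem 5.2

Let $\gamma$ be an interim equilibrium. Given $Y^i=y$, the sum $\sum_{j\ne i}G^{ij}\gamma^j(Y^j)$ is square-integrable, and the remaining observations have nonsingular covariance. Lemma D.1 shows that each summand is conditionally square-integrable. Thus
$$\gamma^i(y)=\sum_{j\ne i}\mathbb E[G^{ij}\gamma^j(Y^j)\mid Y^i=y]+\beta^i(y).\tag{G.1}$$
If $\rho_{ij}\le1/\sqrt2$, apply Lemma 3.1 in the canonical coordinates of $(Y^i,Y^j)$, assigning correlation zero to the coordinates of $Y^j$ that are independent of $Y^i$. This gives $G^{ij}\gamma^j\in L^1$.

Suppose that $\gamma^i\notin L^1$. By (G.1), $G^{ij}\gamma^j\notin L^1$ for some $j$. Then there is an arc from $i$ to $j$, and $\gamma^j\notin L^1$. Repeating this argument produces a directed cycle. So, if there is no cycle, all the strategies are integrable.

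The right side of (G.1) is a contraction for a suitably weighted maximum of the $L^1$ norms. It also preserves the finite-dimensional space of affine profiles. Its unique integrable fixed point is therefore affine, and this profile is an interim equilibrium. The equilibrium $\gamma$ agrees with it almost everywhere, and hence everywhere by (G.1).

This proves the first assertion and the sufficiency in the second. For necessity, suppose that $\rho_{12}>1/\sqrt2$. Nonsingularity gives $\rho_{12}<1$. Take scalar actions and the costs
$$c^1=(u^1-u^2/2)^2,\qquad c^2=(u^2-u^1/2)^2,\qquad c^k=(u^k)^2\quad(k\ge3).$$
This game is contracting, and it has infinitely many interim equilibria by Theorem 3.4. ∎
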